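# Higher Order Influence Functions when the Covariate Density May Vanish: The Exact Minimax Rate over Hölder Balls

Claude

*Autonomous unpublished manuscript*

KEY WORDS: Expected conditional covariance, Weighted average treatment effect, Vanishing density, Minimax rate, Honest confidence intervals.

## Abstract

We determine, up to constants, the minimax risk for the expected conditional covariance of a binary treatment and an outcome with bounded conditional variance. The two regression functions and the covariate density lie in known Hölder balls on $[0,1]^d$, whose radii are not too small. The density need not be bounded away from zero. The same rate gives the length of the shortest honest confidence intervals.

## 1. Introduction

Li et al. (2005, Proposition 1) bound the bias and variance of higher order influence function estimators of the functional that underlies the weighted average treatment effect (WATE). They assume that two regression functions and the covariate density $g$ are Hölder smooth, and that $g$ is bounded away from zero. Their kernel divides by an estimate of $g$, and they point to small values of this estimate to explain an anomaly in their simulations.

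The main later results keep the lower bound on $g$. Let $s$ be the sum of the two regression exponents.

- For $s<d/2$, Robins et al. (2008) attain the rate $n^{-2s/(d+2s)}$ when $g$ is smooth enough, and Robins et al. (2009) show that it is optimal.
- Liu et al. (2017) attain $n^{-1/2}$ for $s>d/2$ without smoothness of $g$. Newey and Robins (2018) and McClean et al. (2024) obtain small biases from undersmoothed fits on separate samples.
- A rough density can slow estimation of this functional (Park, 2026; Aronow et al., 2026) and of related ones (Aronow and Lopatto, 2026; Hou and Li, 2026).

We delete the lower bound on $g$ from the model of Li et al. and solve the resulting minimax problem in every dimension and for all positive Hölder exponents. If $g$ has exponent $\beta_g$ and the radii of the balls are not too small, the rate is

$$r_n=n^{-1/2}+n^{-\frac{2s}{d+2s}}+e_n,\qquad e_n=\left(\frac{\log n}{n}\right)^{\frac{s+\beta_g}{d+\beta_g}}\frac1{\log^2 n}.\tag{1}$$

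To our knowledge, neither the upper bound nor the lower bound $e_n$ was known for $s<d/2$.

The closest precedent in method is the work of Han et al. (2020) on the entropy of a density that may vanish. They treat low and high densities separately and use polynomial approximation on the former. Their lower bound for Hölder balls is formally $e_n$ with $s=0$, and their upper bounds require smoothness at most 2. A confidence band for $g$ lets us avoid such a restriction.

Moment matching, which we use for the lower bound, goes back to Lepski et al. (1999); see also Wu and Yang (2016) and, for treatment effects, Zeng et al. (2024). Kennedy et al. (2024) use a vanishing density in a lower bound for conditional effects.

Section 2 constructs the estimator and Section 3 states the main theorem. The bias and variance bounds and all proofs are in the Appendix.

### 1.1 The WATE Functional and the Model

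The data are i.i.d. copies of $(Y,A,X)$, with $A\in\{0,1\}$ and $X\in[0,1]^d$. Put $b(X)=E[Y|X]$, $\omega(X)=E[A|X]$ and

$$\psi=E\{(Y-b(X))(A-\omega(X))\}.$$

If $Y=W-\rho A$ for an outcome $W$, the WATE is the value of $\rho$ at which $\psi=0$.

A function is in $H(\beta,C)$ if its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C$, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C$. The model $\mathcal M$ assumes only

$$\operatorname{var}(Y|X)\le\sigma_Y^2,\quad b\in H(\beta_b,C_b),\quad \omega\in H(\beta_\omega,C_\omega),\quad g\in H(\beta_g,C_g),$$

with known positive constants. We write $s=\beta_b+\beta_\omega$ and

$$\eta_n=(\log n/n)^{\beta_g/(d+\beta_g)},\qquad \kappa=(d+2\beta_g)/(d+\beta_g).$$

Constants in $\lesssim$ and $\asymp$ depend only on the model unless stated otherwise.

## 2. Design of the Estimator

In this section $\beta_b,\beta_\omega<d/2$ and $n$ is large. We use five independent samples of size $n$: a training sample (TS) and samples 1–4.

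**Step 1: strata.** Let $\mathcal C$ consist of the sets $\{x\in Q:\pi(x)>0\}$, where $Q$ is a dyadic cube and $\pi$ is a polynomial of degree less than $\beta_g$. Let $\mathbb P_n$ be the empirical law of the training covariates. Let $\mathcal G$ be the set of densities $f\in H(\beta_g,C_g)$ such that

$$\Big|\mathbb P_n(\Gamma)^{1/2}-\Big(\int_\Gamma f\Big)^{1/2}\Big|\le t_n:=C_0\sqrt{\log n/n}\quad\text{for all }\Gamma\in\mathcal C.$$

Let $g^+$ and $g^-$ be the pointwise supremum and infimum of $\mathcal G$, both zero if $\mathcal G$ is empty. Put $\mu_i=2^{i\kappa}\eta_n$, and let $i^*$ be the last $i\ge0$ with $\mu_i\le1$. The strata are

$$S_i=\{2^{-i-1}g^+<g^+-g^-\le2^{-i}g^+\}\quad(0\le i<i^*),\qquad S_{i^*}=\{g^+-g^-\le2^{-i^*}g^+\}.$$

Steps 2 and 3 are carried out on each $(S,\mu)=(S_i,\mu_i)$.

**Step 2: regression fits with small bias.** Let $(Z,a,\beta)$ stand for $(A,\omega,\beta_\omega)$ on sample 1 and for $(Y,b,\beta_b)$ on sample 2. The constants $c_1,c_2,D$ below depend only on $d$ and $\beta$.

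Put $\ell=1+\log(1/\mu)$ and $L=\lceil c_1\ell\rceil$. Form subsamples $0,\dots,L$ of size $N=\lfloor n/(L+1)\rfloor$. Let $h$ be the largest power of 2 not exceeding $(N\mu)^{-1/d}$, and let $\bar h=2^{J_0}h$ be the largest not exceeding $h^{1-2\beta/d}$. Let $J$ be the least positive integer with $2^{J\beta}\ge L$.

For each dyadic cube $Q$ of side $\bar h$, cut $S\cap Q$ into as few blocks $B$ as possible with $\int_Bg^+\le\mu\bar h^d/2$. The fit is defined separately on each block.

For $-J_0\le j\le J$, let $V_j$ consist of the functions on $Q$ that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}h$. Let $K_j$ be the kernel of the projection onto $V_j$ in $L_2(\nu)$, where $d\nu=(g^+1_B+\mu)\,dx$ on $Q$. By stacking rescaled orthonormal bases, form a vector function $z$ that vanishes off $B$ and satisfies, on $B\times B$,

$$z(x)^Tz(y)=\frac{c_2}N\Big\{2^{J_0d}K_{-J_0}(x,y)+\sum_{-J_0<j\le0}2^{-j(\beta+d/2)}K_j(x,y)\Big\}.$$

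Given a subsample and responses $R_1,\dots,R_N$, define

$$\widehat M_0R=\frac1N\sum_{t=1}^Nz^T\xi_t,\qquad \xi_0=0,\quad\xi_t=\xi_{t-1}+z(X_t)\{R_t-z(X_t)^T\xi_{t-1}\},$$

$$\widehat M_jR=\frac1N\sum_{t=1}^NK_j(\cdot,X_t)1_B(X_t)R_t\qquad(1\le j\le J).$$

A function $F$ is used as a response by setting $R_t=F(X_t)$. A superscript $(l)$ will indicate subsample $l$.

Take weights $\lambda_j\propto2^{-j\beta}$, $0\le j\le J$, summing to one. Define the polynomial $\Pi(y)=1+\sum_{l=1}^L\gamma_ly^l$ by

$$\Pi(\sin^2t)=\frac{\sin((2L+1)t)}{(2L+1)\sin t}.$$

With $\hat a_0=\widehat M_0^{(0)}Z$, the fit on $B$ is

$$\hat a=\hat a_0-\sum_{l=1}^L\gamma_l\sum_{j_1+\dots+j_l\le DL}\lambda_{j_1}\cdots\lambda_{j_l}\,\widehat M^{(l)}_{j_l}\cdots\widehat M^{(1)}_{j_1}(Z-\hat a_0),\tag{2}$$

where each index runs over $0,\dots,J$.

Formula (2) combines averaged stochastic gradient descent (Bach and Moulines, 2013), a multilevel preconditioner (Bramble et al., 1990) and Chebyshev acceleration (see Hanke, 1991). As we recall it, Aronow et al. (2026) also use polynomial approximation across resolutions, for densities bounded below.

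**Step 3: the second order statistic.** Fix $m\ge n$. Let $V$ be the sum of three spaces on $S$: the two spaces of blockwise $V_J$-functions containing $\hat b$ and $\hat\omega$, and the piecewise polynomials of degree less than $d/2$ on a dyadic grid with $\asymp m\mu$ cubes. Let $K$ be the projection kernel onto $V$ in $L_2(g^+1_S\,dx)$. Put

$$\tilde b=\hat b+\frac1n\sum_{t\in\text{sample }3}K(\cdot,X_t)1_S(X_t)\{Y_t-\hat b(X_t)\},\tag{3}$$

$$\hat\psi_S=\frac1n\sum_{t\in\text{sample }4}1_S(X_t)\{Y_t-\tilde b(X_t)\}\{A_t-\hat\omega(X_t)\},\qquad\hat\psi_m=\sum_{i=0}^{i^*}\hat\psi_{S_i}.$$

Substituting (3) shows that $\hat\psi_S$ is a split-sample second order influence function estimator built on the fits (2).

## 3. Results

**Theorem 1.** *Let $d\ge1$, $\beta_b,\beta_\omega,\beta_g>0$ and $0<\alpha<1/2$, and let $r_n$ be given by (1).*

*(i) For every $n\ge2$ there is an estimator based on $n$ observations with $\sup_{\mathcal M}E(\hat\psi-\psi)^2\le C^2r_n^2$, where $C$ depends only on the model. Hence $\hat\psi\pm Cr_n/\sqrt\alpha$ has coverage at least $1-\alpha$ throughout $\mathcal M$.*

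*(ii) Suppose that $C_\omega>1/2$ and that $C_g$ exceeds a constant $C_*(d,\beta_g)$. Then there is $c>0$, depending on the model and $\alpha$, such that the following hold for all large $n$. Every estimator has maximal root mean squared error at least $cr_n$. Every interval with coverage at least $1-\alpha$ throughout $\mathcal M$ has maximal expected length at least $cr_n$.*

Some condition on $C_g$ is needed in (ii), since $C_g=1$ forces $g$ to be uniform. The proof of (ii) uses only densities bounded below by a multiple of $\eta_n/\log^2n$. Assuming that $g$ is strictly positive therefore does not change the rate.

Comparing the exponents in (1) gives a sharp threshold. Under the conditions of (ii), for $s<d/2$, the known-density rate $n^{-2s/(d+2s)}$ is attainable over $\mathcal M$ if and only if

$$\beta_g\ge s(1-2s/d).$$

Below the threshold the rate is $e_n$, including its logarithmic factor.

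For example, take $\beta_b=\beta_\omega=d/8$. When $\beta_g=d/8$, the least smooth case simulated by Li et al., their Proposition 1 gives $n^{-3/10}$ up to logarithms, with $g$ bounded below. Theorem 1 gives $n^{-1/3}$ without that assumption.

When $\beta_g=d/18$, their proposition still gives $n^{-3/10}$, while the minimax rate over $\mathcal M$ is the slower $n^{-11/38}$, both up to logarithms. Thus their rates cannot in general be retained, by any estimator, once $g$ may vanish.

## 4. Discussion/Conclusion

The term $e_n$ comes from regions where $g$ is of order $\eta_n$. There a smooth density can change by a large factor within a cube holding only about $\log n$ observations. Where $g$ is much larger, it can be estimated with small relative error, and one second order correction suffices.

Li et al. ask for a finite sample bias bound in terms of the model. Proposition 1 below gives one that is proportional to $C_bC_\omega$, although we have not optimized its constant. The Hölder exponents are assumed known, and Step 1 is not designed for fast computation. We do not determine the minimax rate of the smaller model in which $g$ has a fixed positive lower bound.

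## REFERENCES

Aronow P.M., Kallus N., Lopatto P. (2026). Preprint on functional estimation under rough random design. Cited from memory.

Aronow P.M., Lopatto P. (2026). "Nearly-minimax variance estimation under rough random design". arXiv:2607.13170.

Bach F., Moulines E. (2013). "Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)". NIPS 26.

Boucheron S., Bousquet O., Lugosi G. (2005). "Theory of classification: a survey of some recent advances". ESAIM Probab. Stat. 9, 323–375.

Bramble J., Pasciak J., Xu J. (1990). "Parallel multilevel preconditioners". Math. Comp. 55, 1–22.

Han Y., Jiao J., Weissman T., Wu Y. (2020). "Optimal rates of entropy estimation over Lipschitz balls". Ann. Statist. 48, 3228–3250.

Hanke M. (1991). "Accelerated Landweber iterations for the solution of ill-posed equations". Numer. Math. 60, 341–373.

Hou Y., Li Z. (2026). "Minimax rates for pointwise CATE estimation: the role of design smoothness". arXiv:2610.18623.

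Kennedy E., Balakrishnan S., Robins J., Wasserman L. (2024). "Minimax rates for heterogeneous causal effect estimation". Ann. Statist. 52, 793–816.

Lepski O., Nemirovski A., Spokoiny V. (1999). "On estimation of the $L_r$ norm of a regression function". Probab. Theory Related Fields 113, 221–253.

Li L., Tchetgen E., van der Vaart A., Robins J. (2005). "Robust inference with higher order influence functions: Part II".

Liu L., Mukherjee R., Newey W., Robins J. (2017). "Semiparametric efficient empirical higher order influence function estimators". arXiv:1705.07577.

McClean A., Balakrishnan S., Kennedy E., Wasserman L. (2024). "Double cross-fit doubly robust estimators: beyond series regression". arXiv:2403.15175.

Newey W., Robins J. (2018). "Cross-fitting and fast remainder rates for semiparametric estimation". arXiv:1801.09138.

Park (2026). As described in "Extrapolation beyond overlap: minimax risk and model sensitivity", arXiv:2612.45279.

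Robins J., Li L., Tchetgen E., van der Vaart A. (2008). "Higher order influence functions and minimax estimation of nonlinear functionals". arXiv:0805.3040.

Robins J., Tchetgen Tchetgen E., Li L., van der Vaart A. (2009). "Semiparametric minimax rates". Electron. J. Stat. 3, 1305–1321.

Wu Y., Yang P. (2016). "Minimax rates of entropy estimation on large alphabets via best polynomial approximation". IEEE Trans. Inform. Theory 62, 3702–3720.

Zeng Z., Balakrishnan S., Han Y., Kennedy E. (2024). "Causal inference with high-dimensional discrete covariates". Preprint.

## 5. Appendix

**Proposition 1.** *Let $\beta_b,\beta_\omega<d/2$, let $n$ exceed a constant depending on the model, and let $m\ge n$. Under every law in $\mathcal M$, the following hold on a training event of probability at least $1-1/n$.*

*(i) If $\beta_g\le s\le d/2$, then*

$$|E(\hat\psi_m|TS)-\psi|\le C\,C_bC_\omega\,(m^{-s/d}+e_n),\qquad\operatorname{var}(\hat\psi_m|TS)\lesssim m/n^2,$$

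*where $C$ depends only on $d$, the exponents and $C_g$.*

*(ii) If $g\ge\delta>0$, then for each $p\ge2$ a variant using $p+3$ samples has conditional bias and variance at most constant multiples of*

$$m^{-s/d}+n^{-s/d}(\log n/n)^{\frac{(p-1)\beta_g}{d+2\beta_g}}\qquad\text{and}\qquad m^{p-1}/n^p.$$

*These constants also depend on $\delta$ and $p$.*

Part (ii) is included for comparison with Li et al. It has their variance and truncation bias, with $n^{-s/d}$ in place of their larger factor $n^{-\beta_b/(d+2\beta_b)-\beta_\omega/(d+2\beta_\omega)}$. That gain rests on the idea of Newey and Robins (2018).

**Lemma 1.** *For suitable $C_0$, with probability at least $1-1/n$ we have $g^-\le g\le g^+$,*

$$\int g^+1\{g^+-g^->vg^+\}\lesssim\eta_nv^{-\kappa}\quad\text{for all }0<v\le1,\tag{4}$$

*and $\|g^+-g^-\|_\infty\lesssim(\log n/n)^{\beta_g/(d+2\beta_g)}$.*

This is the training event of Proposition 1. On it, since $\mu_{i^*}\ge1/4$,

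$$\int_{S_i}g^+\lesssim\mu_i,\qquad(1-2^{-i})g^+\le g\le g^+\ \text{ on }S_i.\tag{5}$$

In Lemma 2 and in the proof of the proposition, we condition on a training sample in this event. Inner products and norms refer to $dG=g1_S\,dx$.

**Lemma 2.** *On each stratum, the fit (2) lies in a space of dimension $\lesssim n\mu^{3/4}$. For every fixed $u\in L_2(G)$,*

$$\|a-E\hat a\|\lesssim\frac{\mu^{1/2}}{\ell}\Big(\frac{n\mu}\ell\Big)^{-\beta/d},\qquad\sup_{x\in S}E\hat a(x)^2\lesssim\mu^{-1/4},\qquad\operatorname{var}\langle\hat a,u\rangle\lesssim\mu^{-1/4}\frac{\|u\|^2}n.$$

We use the following fact repeatedly. Let $K$ be the projection kernel onto a finite-dimensional space $V$ in $L_2(\nu)$, and let $G\le\nu$. Then $\mathsf Kf=\int K(\cdot,y)f(y)\,dG(y)$ is self-adjoint on $L_2(G)$. Expansion in an orthonormal basis gives

$$\langle f,\mathsf Kf\rangle=\sup_{u\in V}\frac{\langle f,u\rangle^2}{\|u\|_\nu^2}\in[0,\|f\|^2],\qquad\|K(x,\cdot)\|^2\le K(x,x).\tag{6}$$

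**Proof of Proposition 1.** *Bias.* Fix $S=S_i$. Write $\delta_b=b-E\hat b$, $\delta_\omega=\omega-E\hat\omega$ and $\psi_S=\int\operatorname{cov}(Y,A|X=x)\,dG(x)$. By independence of the samples,

$$E\hat\psi_S-\psi_S=\langle(I-\mathsf K)\delta_b,\delta_\omega\rangle.$$

The operator $\mathsf K$ maps into $V$ and vanishes on its orthogonal complement in $L_2(G)$. Taking $u=f$ in (6) and using (5) shows that its eigenvalues on $V$ lie in $[1-2^{-i},1]$. Since $E\hat b,E\hat\omega\in V$, Taylor's theorem and Lemma 2 give

$$\begin{aligned}|E\hat\psi_S-\psi_S|&\le\operatorname{dist}(b,V)\operatorname{dist}(\omega,V)+2^{-i}\|\delta_b\|\|\delta_\omega\|\\&\lesssim\mu_i^{1-s/d}\{m^{-s/d}+2^{-i}n^{-s/d}\ell_i^{s/d-2}\},\end{aligned}$$

where $\ell_i=1+\log(1/\mu_i)$. The first terms sum to $O(m^{-s/d})$. Since $\ell_0/\ell_i\le1+2i$, the second terms sum to at most

$$n^{-s/d}\eta_n^{1-s/d}\ell_0^{s/d-2}\sum_{i\ge0}(1+2i)^22^{-i\{1-\kappa(1-s/d)\}}.$$

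The series converges because $\beta_g\le s$ implies $\kappa\le1+s/d$. The prefactor is of order $e_n$ because $\ell_0\asymp\log n$. Finally, the bias is bilinear in $(b,\omega)$ and the construction does not use $C_b,C_\omega,\sigma_Y$. This gives the stated form of the constant.

*Variance.* Put $F=b-\tilde b$. Note that $\int K(x,x)\,dG\le\dim V\lesssim m\mu^{3/4}$. Conditioning on $\hat b$ in (3), and using (6) and Lemma 2, we get

$$E\|F\|^2\lesssim\mu^{-1/4}\Big(\mu+\frac{\dim V}n\Big)\lesssim\mu^{1/2}\frac mn,$$

$$\operatorname{var}\langle F,u\rangle\lesssim\operatorname{var}\langle\hat b,(I-\mathsf K)u\rangle+\mu^{-1/4}\frac{\|\mathsf Ku\|^2}n\lesssim\mu^{-1/4}\frac{\|u\|^2}n.$$

Given samples 1–3, $\hat\psi_S$ has mean $\psi_S+\langle F,\omega-\hat\omega\rangle$ and variance at most $n^{-1}\int(\sigma_Y^2+F^2)(1+|\hat\omega|)^2dG$. As $F$ and $\hat\omega$ are independent,

$$\operatorname{var}\hat\psi_S\lesssim\frac{\mu^{-1/4}}n\big(\mu+E\|F\|^2\big)+\operatorname{var}\langle F,\delta_\omega\rangle.\tag{7}$$

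Since $\|\delta_\omega\|^2\lesssim\mu$, this is $O(\mu^{1/4}m/n^2)$. Adding standard deviations over the strata proves (i), because $\sum_i\mu_i^{1/8}\lesssim1$.

*Part (ii).* Use the single stratum $S=[0,1]^d$ with $\mu=1$. Since $g^+\le C_g$, we may take as blocks dyadic cubes whose side is a fixed fraction of $\bar h$. Lemma 2 still applies, as its proof needs only the mass bound on blocks and that their number is $O(\bar h^{-d})$.

Now $V$ can be taken to be the piecewise polynomials on a dyadic grid with $\asymp m$ cubes. Because $g^+\ge\delta$, the kernel $K(x,y)$ is $O(m)$, and it vanishes unless $x$ and $y$ share a cube.

Apply the update (3) a total of $p-1$ times, on fresh samples. The bias becomes $\langle(I-\mathsf K)^{p-1}\delta_b,\delta_\omega\rangle$. The argument above bounds it, with $(\|g^+-g^-\|_\infty/\delta)^{p-1}$ in place of $2^{-i}$.

Each update multiplies $1+\sup_xEF(x)^2$ by at most $O(m/n)$. The conditioning argument above then gives $\operatorname{var}\langle F,u\rangle\lesssim(m/n)^{p-2}\|u\|^2/n$ for the final residual, and (7) gives the variance bound. ■

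**Proof of Lemma 1.** We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, each of

$$\sup_\Gamma\frac{P(\Gamma)-\mathbb P_n(\Gamma)}{\sqrt{P(\Gamma)}},\qquad\sup_\Gamma\frac{\mathbb P_n(\Gamma)-P(\Gamma)}{\sqrt{\mathbb P_n(\Gamma)}}$$

is at most $2\sqrt{\log(4\mathbb S(2n)/\epsilon)/n}$ with probability at least $1-\epsilon$. The class $\mathcal C$ has polynomial shatter coefficient. So for suitable $C_0$, $g\in\mathcal G$ with probability at least $1-1/n$. On that event $g^-\le g\le g^+$ and

$$\Big|\int_\Gamma(f-g)\Big|^2\le8t_n^2\int_\Gamma(f+g)\qquad(f\in\mathcal G,\ \Gamma\in\mathcal C).\tag{8}$$

For (4) we may assume $\eta_nv^{-\kappa}\le1$. Take dyadic cubes of side $h\asymp(\log n/(nv))^{1/(d+\beta_g)}$ and fix one, $Q$. Let $\bar f$ be the Taylor polynomial of $f$ at its centre, so that $|f-\bar f|\le\epsilon:=Ch^{\beta_g}$ on $Q$. Let $q$ be the dimension of the polynomials of degree less than $\beta_g$.

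From the bounded set $\{\bar f-\bar g:f\in\mathcal G\}$, choose a basis $\pi_k=\bar f_k-\bar g$ of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every member of the set has coefficients at most 2 in absolute value. Hence

$$g^+-g^-\le4q\max_k|\pi_k|+4\epsilon\quad\text{on }Q.$$

Put $w=v/(32q)$ and $\eta=8\epsilon/w$. Call $x\in Q$ *bad* if $g^+(x)\ge\eta$ and $g^+(x)-g^-(x)>vg^+(x)$. At a bad point, $\pm\pi_k\ge4wg^+$ for some $k$ and some sign. Also $\bar f_k+\bar g+\eta<4g^+$ there. So the point lies in

$$\Gamma_k^\pm=\{x\in Q:\pm\pi_k>w(\bar f_k+\bar g+\eta)\}\in\mathcal C.$$

Throughout $\Gamma_k^\pm$ we have $\pm(f_k-g)\ge w(f_k+g)+4\epsilon$. By (8), this implies $\int_{\Gamma_k^\pm}|f_k-g|\le8t_n^2/w$. It also implies $|\pi_k|\le2|f_k-g|$, so that $g^+\le|f_k-g|/(2w)$ at the bad point.

The integral of $g^+$ over the bad points of $Q$ is therefore at most $8qt_n^2/w^2$. Summing over cubes and adding the region where $g^+<\eta$, we bound the left side of (4) by a constant times

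$$h^{\beta_g}/v+h^{-d}t_n^2/v^2\asymp\eta_nv^{-\kappa}.$$

For the last assertion, take cubes of any side $h$ and apply (8) to the sets $\{x\in Q:\pm(\bar f-\bar g)>0\}$. This gives $\int_Q|\bar f-\bar g|\lesssim t_nh^{d/2}+h^{d+\beta_g}$. Equivalence of norms on polynomials yields $\|f-g\|_\infty\lesssim t_nh^{-d/2}+h^{\beta_g}$, and we optimize over $h$. ■

**Proof of Lemma 2.** Fix a block $B\subset Q$. Until the last part of the proof, inner products refer to the measure $g1_B\,dx\le\nu$.

*Bias on a block.* Since $\nu\ge\mu\,dx$, we have $K_j(x,x)\lesssim N2^{jd}$. Because $\beta<d/2$, we can choose $c_2$ so that $|z|\le1/2$. Also

$$\nu(Q)\lesssim2^{J_0d}/N\asymp h^{-2\beta}/N.$$

Successive differences of piecewise Taylor polynomials give $a=\sum_{j=-J_0}^Ja_j+a_*$, with $a_j\in V_j$ and

$$N\|a_{-J_0}\|_\nu^2\lesssim2^{J_0d},\qquad N\|a_j\|_\nu^2\lesssim2^{-2j\beta}\ \ (j>-J_0),\qquad N\|a_*\|^2\lesssim L^{-2}.$$

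Thus $\sum_{j\le0}a_j=z^T\xi^*$ on $B$, where $|\xi^*|^2\lesssim1+\sum_{j\le0}2^{j(d/2-\beta)}\lesssim1$. The remainder $a^\sharp=a-z^T\xi^*$ satisfies $\|a^\sharp\|^2\lesssim1/N$.

If the response has regression function $f$, then $\widehat M_jR$ has mean $M_jf$, where $M_j=\mathsf K_j$ for $j\ge1$ and

$$M_0=I-\phi(\mathsf T),\qquad\phi(y)=\frac1N\sum_{t=1}^N(1-y)^t,\qquad\mathsf Tf=z^T\langle z,f\rangle.$$

The spectrum of $\mathsf T$ lies in $[0,1/4]$. So each $M_j$, and hence $M=\sum_j\lambda_jM_j$, is self-adjoint with spectrum in $[0,1]$. Moreover $\phi(y)\le(1-e^{-Ny})/(Ny)\le2/(2+Ny)$, which gives $Ny\phi(y)^2\le2(1-\phi(y))$.

The mean residual of the initial fit is

$$f_0:=a-E\hat a_0=\phi(\mathsf T)z^T\xi^*-M_0a^\sharp+\sum_{j=1}^Ja_j+a_*.$$

For any $u$, the Cauchy–Schwarz inequality and (6) give

$$\begin{aligned}\langle\phi(\mathsf T)z^T\xi^*,u\rangle^2&\le|\xi^*|^2\langle u,\mathsf T\phi(\mathsf T)^2u\rangle\le2N^{-1}|\xi^*|^2\langle u,M_0u\rangle,\\\langle M_0a^\sharp,u\rangle^2&\le\|a^\sharp\|^2\langle u,M_0u\rangle,\\\langle a_j,u\rangle^2&\le\|a_j\|_\nu^2\langle u,M_ju\rangle\qquad(j\ge1).\end{aligned}$$

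Since $\langle u,M_ju\rangle\lesssim2^{j\beta}\langle u,Mu\rangle$, summation yields

$$|\langle f_0-a_*,u\rangle|\lesssim N^{-1/2}\langle u,Mu\rangle^{1/2}.\tag{9}$$

In particular $\|f_0\|\lesssim N^{-1/2}$. On $[0,1]$ we have $|\Pi(y)|\le1$ and $y\Pi(y)^2\le(2L+1)^{-2}$. Replacing $u$ by $\Pi(M)u$ in (9) therefore gives

$$\|\Pi(M)f_0\|\lesssim N^{-1/2}/L.$$

By independence of the subsamples, $a-E\hat a$ is the expansion of $\Pi(M)f_0$ with the terms $j_1+\dots+j_l>DL$ omitted. In terms of the Chebyshev polynomials $T_k$,

$$\Pi(y)=\frac1{2L+1}\Big\{1+2\sum_{k=1}^LT_k(1-2y)\Big\}.$$

Its zeros are positive, so $1+\sum_l|\gamma_l|=\Pi(-1)\le T_L(3)\le6^L$. The omitted operators thus have total norm at most

$$6^L\,2^{-\beta DL/2}\Big(\sum_j\lambda_j2^{j\beta/2}\Big)^L\le2^{-L},$$

if $D=D(\beta)$ is large enough. We conclude that

$$\|a-E\hat a\|^2\lesssim1/(NL^2)\quad\text{on each block}.\tag{10}$$

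*Second moments on a block.* Consider a response $R$ that may depend on earlier subsamples, and let $f$ be its regression function given those subsamples. Say that $R$ has *size* $\sigma$ if

$$E(R_t^2|X_t=x)\le\sigma^2\ \text{ on }B,\qquad E\langle f,u\rangle^2\le\sigma^2\|u\|^2/N\ \text{ for every fixed }u.$$

We claim that $\widehat M_jR$ then has size $C2^{jd/2}\sigma$, with $C=C(d,\beta)$.

For $j\ge1$, adding the squared conditional mean and the conditional variance, and using (6), gives

$$E(\widehat M_jR)(x)^2\le2\sigma^2K_j(x,x)/N,\qquad E\langle\widehat M_jR,u\rangle^2\le2\sigma^2\|M_ju\|^2/N.$$

This proves the claim for $j\ge1$.

For $j=0$, put $\Sigma=\int zz^Tg$ and $\Lambda_t=\sum_{k=0}^{t-1}(I-\Sigma)^k$. Then $\Lambda_t\preceq tI$ and $\Sigma\Lambda_t\preceq I$. Given the earlier subsamples, $\xi_t$ has mean $\bar\xi_t=\Lambda_t\langle z,f\rangle$. So

$$z(x)^T\bar\xi_t=\langle f,u_{x,t}\rangle,\qquad u_{x,t}=z^T\Lambda_tz(x),\qquad\|u_{x,t}\|^2\le N,\tag{11}$$

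and $E(z(x)^T\bar\xi_t)^2\le\sigma^2$.

Next, $\xi_t-\bar\xi_t=\sum_{k=1}^t(I-\Sigma)^{t-k}\varepsilon_k$, where $\varepsilon_k$ is the $k$th update minus its conditional mean given the past. These are martingale differences with $E\varepsilon_k\varepsilon_k^T\preceq\tau^2\Sigma$, where

$$\tau^2=\max_k\sup_{x\in B}E\{(R_k-z(x)^T\xi_{k-1})^2\,|\,X_k=x\}<\infty.$$

Hence the second moment matrix of $\xi_t-\bar\xi_t$ is at most $\tau^2\sum_k(I-\Sigma)^{2k}\Sigma\preceq\tau^2I$. Minkowski's inequality and $|z|\le1/2$ give $\tau\le2\sigma+\tau/2$. So $\tau\le4\sigma$, and $E(\widehat M_0R)(x)^2\le9\sigma^2$.

Also,

$$\langle\widehat M_0R,u\rangle=\langle f,M_0u\rangle+\frac1N\sum_{k=1}^N\langle z,u\rangle^T\Lambda_{N-k+1}\varepsilon_k.$$

The function $z^T\Lambda_t\langle z,u\rangle=\{I-(I-\mathsf T)^t\}u$ has norm at most $\|u\|$. The second moment of the last display is therefore at most $(\sigma^2+\tau^2)\|u\|^2/N$. This proves the claim.

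For the initial fit, $R=Z$ and $\bar\xi_t=\Sigma\Lambda_t\xi^*+\Lambda_t\langle z,a^\sharp\rangle$. By (11),

$$|z(x)^T\bar\xi_t|\le|\xi^*|+N^{1/2}\|a^\sharp\|\lesssim1.$$

The same martingale argument gives $E\hat a_0(x)^2\lesssim1$ and $\operatorname{var}\langle\hat a_0,u\rangle\lesssim\|u\|^2/N$. Together with $\|f_0\|^2\lesssim1/N$, this shows that $Z-\hat a_0$ has size $O(1)$.

Each product retained in (2) thus has size $O(C^L2^{dDL/2})$. Summing, we obtain for some $C_1=C_1(d,\beta)\ge1$

$$\sup_{x\in B}E\hat a(x)^2\lesssim C_1^L,\qquad\operatorname{var}\langle\hat a,u\rangle\lesssim C_1^L\|u\|^2/N.\tag{12}$$

*Combining the blocks.* By (5) there are $O(\bar h^{-d})=O(N\mu h^{2\beta})$ blocks. Summing (10) gives the bias bound, since $L\asymp\ell$. The dimension is $O(h^{-d}2^{Jd})=O(n\mu L^{d/\beta})=O(n\mu^{3/4})$.

For the variance, let $U_B=\int_B\hat a\,u\,g$ and reveal the observations one at a time. The variable $U_B$ ignores the value of any observation whose covariate is outside $B$. So, given the past, its martingale increment has the form $W_B-EW_B$, where $W_B=0$ unless the new covariate is in $B$.

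The blocks are disjoint and each has probability at most $1/2$. Conditionally on the past, the Cauchy–Schwarz inequality therefore gives

$$\operatorname{var}\sum_BW_B\le\sum_BEW_B^2\le2\sum_B\operatorname{var}W_B.$$

Summing over observations, $\operatorname{var}\sum_BU_B\le2\sum_B\operatorname{var}U_B$. Thus (12) holds on all of $S$. Choosing $c_1\log(2C_1)\le1/4$ makes $(L+1)C_1^L\lesssim\mu^{-1/4}$, which completes the proof. ■

**Proof of Theorem 1(i).** Lowering an exponent, and enlarging its radius by a constant factor, enlarges the model. If $s>d/2$, lower $\beta_b$ and $\beta_\omega$ proportionally until $s=d/2$. Then, if $\beta_g>s$, lower $\beta_g$ to $s$. Neither step changes the order of $r_n$.

Apply Proposition 1(i) to five samples of size $\lfloor n/5\rfloor$, with $m=n^{2d/(d+2s)}$. Truncate the result to $[-\sigma_Y,\sigma_Y]$, which contains $\psi$. The mean squared error is $O(r_n^2)$ on the training event, and the complement contributes $O(1/n)$. For bounded $n$, use $\hat\psi=0$. Markov's inequality gives the coverage. ■

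**Proof of Theorem 1(ii).** Suppose two priors on $\mathcal M$ give laws of the data within total variation $\epsilon$. Suppose also that there are numbers $\psi_0,\psi_1$ at distance $\Delta$ such that $|\psi-\psi_k|\le\Delta/4$ with probability at least $1-\epsilon$ under prior $k$. Then, under the first mixture, an honest interval has length at least $\Delta/2$ with probability at least $1-2\alpha-3\epsilon$.

An estimator with maximal root mean squared error $r$ yields an interval of length $4r$ and coverage $3/4$. It therefore suffices to construct such priors, for each small $\epsilon$, with $\Delta$ of the order of each term of (1).

Let $A=(1+U_1)/2$ and $Y=\sigma_YU_2$, where $(X,U_1,U_2)$ has density

$$\tfrac14\,g(x)\{1+u_1f_1(x)+u_2f_2(x)\},\qquad u_1,u_2\in\{-1,1\}.\tag{13}$$

This law is in $\mathcal M$ if $g\in H(\beta_g,C_g)$ and $f_1,f_2$ have small enough Hölder norms of orders $\beta_\omega,\beta_b$. Since $E(U_1U_2|X)=0$,

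$$\psi=-\frac{\sigma_Y}2\int f_1f_2\,g.$$

Fix smooth nonzero functions $\varphi,\chi$ with values in $[0,1]$, supported in the open unit cube, such that $\chi=1$ on the support of $\varphi$. Write $\varphi_Q,\chi_Q$ for their rescalings to a cube $Q$. Below, $c$ is a small constant.

*The term $n^{-1/2}$.* Take $g=1$, $f_1=c$, and $f_2=0$ or $cn^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$, and $\Delta\asymp c^2n^{-1/2}$. This settles $s\ge d/2$, so assume $s<d/2$ from now on.

*The term $n^{-2s/(d+2s)}$.* This bound is due to Robins et al. (2009); we include a short proof. Take $g=1$ and a grid of $h^{-d}\asymp n^{2d/(d+2s)}$ cubes, with $h^{-d}\ge n$. With independent uniform signs $\varsigma_Q$, the two priors are

$$f_1=ch^{\beta_\omega}\sum_Q\varsigma_Q\varphi_Q,\qquad f_2=\pm ch^{\beta_b}\sum_Q\varsigma_Q\varphi_Q.$$

Then $\psi$ is constant under each prior, and $\Delta\asymp c^2h^s$.

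Given the covariates, different cubes are independent. In a cube with $k$ points, both mixture densities of the labels, relative to the uniform law, are at least $2^{-k}$. Averaging over $\varsigma_Q$ leaves only terms of even degree in $(f_1,f_2)$, so the difference of the densities consists of terms odd in both $f_1$ and $f_2$. It vanishes for $k\le1$ and is otherwise at most $2\cdot3^kc^2h^s$.

The chi-square divergence in the cube is thus at most $4\cdot18^kc^4h^{2s}1\{k\ge2\}$. Since $k$ is binomial with mean $nh^d\le1$, the total Kullback–Leibler divergence is

$$O\big(c^4h^{2s}h^{-d}(nh^d)^2\big)=O(c^4).$$

*The term $e_n$.* Put $L=\lceil2\log n\rceil$, $\zeta=1/(16L^2)$ and $q(t)=\zeta/(\zeta+t)$.

No polynomial $\pi$ of degree at most $L$ satisfies $\|\pi-q\|_\infty<1/8$ on $[0,1]$. Indeed, Markov's polynomial inequality would give $|\pi'|\le2L^2\|\pi\|_\infty\le4L^2$. Then $|\pi(0)-\pi(\zeta)|\le1/4$, which contradicts $q(0)-q(\zeta)=1/2$.

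By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $L$ moments and

$$\int q\,d\nu_1-\int q\,d\nu_0\ge1/4.$$

Let $h$ be the largest power of 2 with $nh^{d+\beta_g}\le\log n$, and put $\eta=ch^{\beta_g}$. Group the dyadic cubes of side $h$ in $\{x_1\le1/2\}$ into pairs $(Q,Q')$. Fix a smooth density $g_0$ supported in $\{x_1>1/2\}$. Under prior $k$, draw one $t_Q$ for each pair, independently from $\nu_k$, and set

$$g=wg_0+\eta\zeta+\eta\sum_{(Q,Q')}\{t_Q\chi_Q+(1-t_Q)\chi_{Q'}\},$$

$$f_1=ch^{\beta_\omega}\sum_{(Q,Q')}q(t_Q)\varphi_Q,\qquad f_2=ch^{\beta_b}\sum_{(Q,Q')}q(t_Q)\varphi_Q.$$

The normalizing weight $w\in(0,1)$ does not depend on the $t_Q$. The Hölder conditions hold for small $c$, provided $C_g$ exceeds the Hölder norm of $g_0$ by at least 1. This defines $C_*$.

On the support of $\varphi_Q$ we have $g=\eta(\zeta+t_Q)$. Hence $gf_1$ and $gf_2$ do not depend on the $t_Q$. The density (13) is therefore affine in $t_Q$ on $Q\cup Q'$ and free of $t_Q$ elsewhere. By the matching of moments, the two mixture likelihoods agree exactly at every sample in which no pair holds more than $L$ points.

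Each pair has probability at most $2\eta h^d\le2c\log n/n$, and there are at most $n$ pairs. For $c\le e^{-2}$, the total variation distance is thus at most

$$n\left(\frac{2ec\log n}{L}\right)^L\le ne^{-L}\le\frac1n.$$

Finally, since $q(t)^2(\zeta+t)=\zeta q(t)$,

$$\int f_1f_2\,g=c^3h^{s+\beta_g}\zeta\Big(\int\varphi^2\Big)\,h^d\sum_{(Q,Q')}q(t_Q).$$

The sum has $h^{-d}/4\to\infty$ independent terms in $[0,1]$, whose means under the two priors differ by at least $1/4$. Chebyshev's inequality gives the required concentration, with $\Delta\asymp h^{s+\beta_g}\zeta\asymp e_n$. ■
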